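# Deterministic Agent Memory by Sampling Transitions in Advance

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

An agent in a Partially Observable Markov Decision Process (POMDP) does not see the state of its environment, so it generally needs memory to act well. When that memory is a finite state machine, it is natural to ask how much the agent gains from random memory transitions.

Ivanov [6] compares several kinds of finite memory and finds that the existence of one kind rarely implies the existence of another. The main theorem, Lemma 4.1 of that report, is the exception. If rewards are bounded, any stochastic memory with $k$ states can be replaced by a deterministic memory with $k'$ states, losing at most $\epsilon$ in expected return, provided that

$$k' \;\ge\; k\,\frac{\ln\big(\epsilon(1-\gamma)/R_{\max}\big)}{\ln\gamma}. \tag{1}$$

The only earlier proof of this bound that I know is Ivanov's. It defines continuation values for trajectories, chooses a best next memory state, and repeats the choice inductively. Related results for finite POMDPs also proceed by optimization. Sinha and Mahajan [8] show that time-dependent policies on a given memory need not randomize, using a dynamic program over distributions and the convexity of its value. Bovy et al. [1, Lemma 4.6] obtain deterministic optimal time-dependent controllers over a finite horizon, by forming a product POMDP and applying an optimality theorem for Markov policies. Dobson, Jog and Shiu [3] derandomize a controller by evaluating candidates and fixing its entries in turn.

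This note proves (1) without value functions or a step-by-step choice of transitions. A deterministic memory is drawn at random, and on average it earns exactly the same early rewards as the stochastic one. The proof uses only elementary probability and allows infinite state, action and observation spaces.

The ingredients are not new. Making all random choices before play begins goes back to Kuhn [7]. Gimbert [4] and Chatterjee, Doyen, Gimbert and Henzinger [2] show that pure strategies suffice in POMDPs, and fixing one uniform number per time step is the method of [2]. Those results allow unbounded memory. Adding a clock and discarding the discounted tail are taken from [6]. The observation here is that sampled memory transitions need only the original memory and the clock, so they can replace the whole optimization argument. I also give a counter example showing that $R_{\max}$ in (1) must bound the range of the rewards, and not just their absolute value.

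## 2 Background

### 2.1 POMDPs and Return

A POMDP $(S,A,P,R,O,\Phi,\gamma)$ has states $S$, actions $A$, transition function $P$, reward function $R$, observations $O$, observation function $\Phi$ and discount factor $0<\gamma<1$, together with an initial state distribution. The sets $S$, $A$ and $O$ may be infinite, and all functions are assumed measurable.

At time $t=0,1,\dots$ the agent sees $o_t$, takes action $a_t$ and earns $r_t=R(s_t,a_t,s_{t+1})$. An episode that has ended is treated as continuing with reward $0$. The expected return is

$$G=\sum_{t\ge 0}\gamma^t\,\mathbb E[r_t].$$

Rewards are *bounded with range* $R_{\max}>0$ if they all lie in an interval of length $R_{\max}$, such as $[0,R_{\max}]$. This matches the proof in [6], where $R_{\max}$ bounds the difference between two rewards. Section 3.2 explains why this reading is necessary.

### 2.2 Agents With Finite Memory

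An agent has a finite set $M$ of memory states, a distribution for the initial memory state $m_0$, a policy $\pi$ and a memory function $\mu$. It acts and updates by

$$a_t\sim\pi(m_t,o_t),\qquad m_{t+1}\sim\mu(m_t,a_t,o_t).$$

The memory is *deterministic* if $m_0$ is fixed and every $\mu(m,a,o)$ is a point mass. The policy may be stochastic in either case.

A *table* is a function $f:M\times A\times O\to M$. A *random table for* $\mu$ is one in which $f(x)$ has distribution $\mu(x)$ for every input $x$. To draw one, number the memory states $1,\dots,k$, take a single uniform $u\in(0,1]$, and set

$$f(x)=\min\{\,i:\ u\le\mu(1\mid x)+\dots+\mu(i\mid x)\,\}.$$

This expression is jointly measurable in $u$ and $x$, so the averages below are well defined.

## 3 Deterministic Memory Functions

### 3.1 Sampling Transitions in Advance - Expected Return

We draw one table for each early time step and build these tables into the memory. Each table is read only once, so it makes no difference that it was drawn before the episode began.

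**Theorem 3.1.** *Consider a POMDP whose rewards are bounded with range $R_{\max}$, and an agent with a $k$-state stochastic memory and expected return $G$. For every $\epsilon>0$ and every positive integer $k'$ satisfying (1), there is an agent with a $k'$-state deterministic memory and expected return at least $G-\epsilon$.*

*Proof.* Let $\pi$ and $\mu$ be the given policy and memory function, and put $T=\lceil k'/k\rceil$. By (1), $R_{\max}\gamma^T/(1-\gamma)\le\epsilon$.

Independently draw an initial memory state $m_0$ for the given agent and random tables $f_0,\dots,f_{T-2}$ for $\mu$. Call the outcome $\omega$. It defines an agent with deterministic memory, whose states are the start state $(m_0,0)$ and the pairs $(m,t)$ with $m\in M$ and $1\le t<T$. Its policy and memory function are

$$\hat\pi\big((m,t),o\big)=\pi(m,o),\qquad
\hat\mu\big((m,t),a,o\big)=\begin{cases}\big(f_t(m,a,o),\,t+1\big)&\text{if } t<T-1,\\ (m,t)&\text{if } t=T-1.\end{cases}$$

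There are $1+k(T-1)\le k'$ states, and adding unreachable ones makes the number exactly $k'$. Let $G_\omega$ be this agent's expected return.

Now draw $\omega$ and run the resulting agent, writing $(m_t,t)$ for its memory state at time $t<T$. For $t<T-1$, the table $f_t$ is not read before the update at time $t$, so it is independent of the run up to that update. Given that run, $m_{t+1}=f_t(m_t,a_t,o_t)$ therefore has distribution $\mu(m_t,a_t,o_t)$. The initial memory state, the first $T$ actions and the environment also follow the original rules. Hence $r_0,\dots,r_{T-1}$ have the same distribution as for the given agent.

Each later expected reward differs by at most $R_{\max}$, so

$$\mathbb E_\omega[G_\omega]\;\ge\;G-\sum_{t\ge T}\gamma^tR_{\max}\;\ge\;G-\epsilon. \tag{2}$$

Some $\omega$ has $G_\omega\ge\mathbb E_\omega[G_\omega]$, and its agent is the one required. $\square$

If every episode ends within $T$ steps, the tail in (2) is absent and nothing is lost. This is the accompanying claim in [6] for finite trajectory length. The policy is unchanged apart from ignoring the clock, so a deterministic policy stays deterministic. The same proof applies if the memory update reads $o_{t+1}$ in place of $o_t$, a convention that also appears in [6].

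Sampling also avoids a gap in the original argument. There, the best next memory state is chosen for an entire trajectory, hidden states included. A memory transition can depend only on the time, the memory state, the action and the observation. Two trajectories that agree on these four may call for different choices, so a further averaging step is needed to reconcile them. A sampled table has the permitted inputs from the start.

### 3.2 Signed Rewards Need the Full Range - Expected Return

If we know only that $|r_t|\le B$, then Theorem 3.1 applies with $R_{\max}=2B$. The following counter example shows that the factor $2$ cannot be lowered. It concerns the statement of the theorem and plays no part in its proof. As in [6, Section 4.1.1], the environment tests for stochastic memory and pays according to the result. That randomization can save memory in a statistical test goes back to Hellman and Cover [5].

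**Proposition 3.2.** *For every integer $n\ge1$ and every $0<c<2$, there is a finite POMDP with rewards in $[-1,1]$ in which an agent with 2-state stochastic memory outperforms every agent with $n$-state deterministic memory by more than $c/(1-\gamma)$.*

*Proof.* Choose $\delta>0$ with $2(1-2\delta)>c$ and an integer $j$ with $2^{-j}\le\delta$. Put $p=\delta/(jn)$. Choose $N>n$ such that $n!$ divides $N-n$ and $(1-p)^N\le\delta/j$.

The environment runs $j$ rounds. In each round, a hidden fair coin selects the length $n$ or $N$. The agent sees $o_{\text{null}}$ that many times and then sees $o_{\text{ask}}$ once. Its actions are $a_{\text{short}}$ and $a_{\text{long}}$. It passes the round if it plays $a_{\text{short}}$ at every $o_{\text{null}}$ and names the correct length at $o_{\text{ask}}$. After the last round it sees $o_{\text{null}}$ forever.

All rounds finish before time $H=j(N+1)$. The reward is $0$ before time $H$. From then on it is $+1$ at every step if all rounds were passed, and $-1$ otherwise. This requires only finitely many environment states. An agent that passes all rounds with probability $w$ has expected return

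$$(2w-1)\,\frac{\gamma^H}{1-\gamma}.$$

The stochastic agent starts in memory state "short". At each $o_{\text{null}}$ it moves from "short" to "long" with probability $p$, and it returns to "short" only after $o_{\text{ask}}$. It plays $a_{\text{short}}$ at $o_{\text{null}}$ and reports its memory state at $o_{\text{ask}}$. It fails a short round with probability at most $np=\delta/j$, and a long round with probability $(1-p)^N\le\delta/j$. Thus $w\ge1-\delta$.

For an $n$-state deterministic memory, let $g(m)=\mu(m,a_{\text{short}},o_{\text{null}})$. The state $g^n(m)$ lies on a cycle of $g$ of length at most $n$. That length divides $N-n$, so $g^N=g^n$.

Condition on the run up to the start of a round, and let $m$ be the memory state at that point. To pass, the agent must play $a_{\text{short}}$ throughout the wait. It then reaches $o_{\text{ask}}$ in state $g^n(m)$, whichever length was selected. If it answers $a_{\text{short}}$ there with probability $q$, it passes with probability at most $q/2+(1-q)/2=1/2$. Thus $w\le2^{-j}\le\delta$.

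The returns differ by at least $2(1-2\delta)\gamma^H/(1-\gamma)$. Since $H$ does not depend on $\gamma$, this exceeds $c/(1-\gamma)$ when $\gamma$ is close enough to $1$. $\square$

In this POMDP take $k=2$, $k'=n$ and $\epsilon=c\gamma^{n/2}/(1-\gamma)$. Then (1) holds with $c$ in place of $R_{\max}$, yet every $k'$-state deterministic memory loses more than $\epsilon$. The case $c=1$ shows that the theorem would be false if $R_{\max}$ were only a bound on $|r_t|$.

## 4 Conclusion

Over any fixed number of steps, an agent with stochastic memory behaves as an average of agents with deterministic memory and a clock. At least one of those agents earns the average return or more, and discounting limits what is lost afterwards. This proves Ivanov's theorem with its stated memory bound, with no extra states for rounding and no finiteness assumption on the POMDP. The constant $R_{\max}$ is the range of the rewards, and no smaller multiple of that range can replace it.
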